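# Smooth estimation of mean residual life under random censoring: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of asymptotic normality for the Poisson-smoothed mean residual life estimator of Chaubey and Sen (2008). The estimator is a ratio of Kaplan–Meier integrals whose integrands change with the sample size. The uniform boundedness principle allows these integrands to be replaced by their limits, so no oscillation bounds or exponential inequalities are needed. The argument applies to every smoothing parameter tending to infinity. It shows that the published conclusion holds if and only if a deterministic bias is $o(n^{-1/2})$. This condition is missing from the original statement, and an example shows that it can fail. Strong uniform consistency is also proved.

## 1. Introduction

Consider a lifetime $T\ge 0$ with finite mean, distribution function $F$ and survival function $S=1-F$. Its mean residual life (MRL) at age $t$ is

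$$
m(t)=\frac{1}{S(t)}\int_t^\infty S(u)\,du, \tag{1.1}
$$

with $m(t)=0$ when $S(t)=0$.

Yang [14, 15] studied plug-in estimators of $m$ for censored and for complete samples, and Hall and Wellner [8] review the later work. Such estimators have jumps. A smooth alternative using Poisson weights was introduced for complete samples by Chaubey and P. K. Sen [4], and for censored samples by Chaubey and A. Sen [3]. The main result of [3], its Theorem 3.3, is that smoothing leaves the limiting normal law unchanged.

The proof in [3], the only one we know, starts from Stute's [12] central limit theorem for the Kaplan–Meier integral of a fixed function. The work lies in showing that the effect of smoothing is negligible. This is done with two truncation levels, an auxiliary bandwidth, an oscillation theorem of Deheuvels and Einmahl [5] and an exponential bound for Poisson tails. Stute's proof must also be reopened to make its estimates uniform over a family of integrands.

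We start from the same theorem of Stute, but use only its statement. The steps just listed are replaced by one observation: linear maps on a Banach space that are continuous in probability, and tight at each point, are equicontinuous. This is the classical uniform boundedness principle (Banach [2]; Rudin [11], Chapter 2), and we include its proof.

The statement in [3] needs a correction. It allows the smoothing parameter $\lambda_n$ to diverge arbitrarily slowly, and in that generality it is false (Remark 3.2). Under the same hypotheses we prove that the limit law always holds after centering at the MRL of the smoothed distribution. This gives the conclusion of [3] in every case in which it is true. The two centerings were distinguished in the same way by Hanebeck and Klar ([9], Theorem 5 and Corollary 1) for the Poisson-smoothed distribution function of uncensored data, and by Lyu, Ouimet and Feng [10] in several dimensions.

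The model is as follows. The lifetimes $T_i$ are iid with distribution function $F$. The censoring times $Y_i\ge0$ are iid with distribution function $G$ and independent of the lifetimes. The data are $Z_i=\min(T_i,Y_i)$ and $\delta_i=I(T_i\le Y_i)$, and the distribution function $H$ of $Z_i$ satisfies $1-H=(1-F)(1-G)$. As in Remark 2.1 of [3], *we assume throughout that $F$ and $G$ are continuous and that $F$ and $H$ have the same right endpoint $\tau\le\infty$.* In particular, there are almost surely no ties. If $\delta_{[i:n]}$ is the indicator belonging to the order statistic $Z_{i:n}$, the Kaplan–Meier estimator is

$$
\hat S_n(x)=1-\hat F_n(x)=\prod_{i:\,Z_{i:n}\le x}\Big(1-\frac{\delta_{[i:n]}}{n-i+1}\Big). \tag{1.2}
$$

Section 2 defines the smooth estimator and records its elementary properties. Section 3 contains the limit theorems. From the theory of censored data we quote only Theorems 2.1 and 3.2. Both are also quoted in [3], and neither involves smoothing.

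## 2. The smooth estimator of the MRL function

The measure $\hat F_n$ leaves the mass $\rho_n=\hat S_n(Z_{n:n})$ unassigned. Efron's [6] convention places it at $Z_{n:n}$, which gives the probability distribution $F_n$ with survival function

$$
S_n(x)=\hat S_n(x)\,I(x<Z_{n:n}). \tag{2.1}
$$

The unsmoothed estimator $m_n$ is obtained by putting $S_n$ in (1.1).

Let $\lambda_n$ be positive constants and let $p_k(y)=e^{-y}y^k/k!$. The estimator of [3] is

$$
\tilde m_n(t)=\frac{\int_t^\infty\tilde S_n(u)\,du}{\tilde S_n(t)},\qquad
\tilde S_n(t)=\sum_{k\ge0}S_n(k/\lambda_n)\,p_k(\lambda_nt). \tag{2.2}
$$

We write $\mu_n(t)$ for the nonrandom quantity obtained from $\tilde m_n(t)$ on replacing $S_n$ by $S$.

**Theorem 2.1** (Stute and Wang [13]). *For each $x<\tau$, $\hat S_n(x)\to S(x)$ almost surely.*

The next proposition takes care of Efron's convention. Part (i) is the known downward bias of $S_n$. The reverse supermartingale idea in the proof is due to Stute and Wang [13]; see also Gill [7]. Part (iii) is needed only for consistency.

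**Proposition 2.1.** *We have*

(i) $ES_n(x)\le S(x)$ *for all $n$ and $x$;*

(ii) $\sup_x|S_n(x)-S(x)|\to0$ *a.s.;*

(iii) $\int_0^\infty|S_n(x)-S(x)|\,dx\to0$ *a.s.*

*Proof.* Almost surely, $S_n(x)=\hat S_n(x)$ eventually if $x<\tau$, and $S_n(x)=S(x)=0$ if $x\ge\tau$. Theorem 2.1, monotonicity and the continuity of $S$ give (ii).

Let $S_n^{(i)}$ be the estimator (2.1) computed without the $i$th observation, an empty sample giving $0$. We show by induction on $n$ that every sample without ties satisfies

$$
\sum_{i=1}^nS_n^{(i)}(x)\le nS_n(x). \tag{2.3}
$$

This is clear if $n=1$ or $x<Z_{1:n}$. Otherwise $S_n(x)=(1-d/n)Q$, where $d=\delta_{[1:n]}$ and $Q$ is the estimate at $x$ from the $n-1$ largest observations. Deleting the smallest observation gives $Q$. By the induction hypothesis, the other deletions contribute at most $(1-\frac d{n-1})(n-1)Q$. The total is at most $(n-d)Q$, which proves (2.3).

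Let $\mathcal F_n$ be generated by the unordered set of the first $n$ observations and by all later observations. These $\sigma$-fields decrease. By exchangeability, (2.3) says that $E(S_{n-1}(x)\mid\mathcal F_n)\le S_n(x)$. Thus $ES_n(x)$ is nondecreasing in $n$. Its limit is $S(x)$ by (ii), and (i) follows.

Finally, $U_n=\int_0^\infty S_n$ is a nonnegative reverse supermartingale with $EU_n\le ET$, so it converges a.s. to some $U$. Fatou's lemma gives both $EU\le ET$ and, by (ii), $U\ge\int_0^\infty S=ET$. Hence $U=ET$ a.s., and Scheffé's lemma gives (iii). $\square$

As in [3], we express the smoothing through a Poisson variable. Let $N$ be Poisson with mean $\lambda_nt$, and put $X=N/\lambda_n$. We write $P_*$ and $E_*$ for probability and expectation over $N$ alone, so that

$$
E_*X=t,\qquad E_*(X-t)^2=t/\lambda_n. \tag{2.4}
$$

Define

$$
b_{n,t}(x)=P_*(X<x),\qquad a_{n,t}(x)=\int_t^\infty b_{n,u}(x)\,du.
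$$

By Fubini's theorem, $\tilde S_n(t)=E_*S_n(X)=\int b_{n,t}\,dF_n$, and

$$
\tilde m_n(t)=\frac{\int a_{n,t}\,dF_n}{\int b_{n,t}\,dF_n},\qquad
\mu_n(t)=\frac{\int a_{n,t}\,dF}{\int b_{n,t}\,dF}. \tag{2.5}
$$

The denominators are positive because $P_*(X=0)>0$.

**Proposition 2.2.** *For all $x,t\ge0$,*

$$
0\le a_{n,t}(x)-E_*(x-X)_+\le b_{n,t}(x)/\lambda_n, \tag{2.6}
$$

*and consequently*

$$
|a_{n,t}(x)-(x-t)_+|\le\sqrt{t/\lambda_n}+1/\lambda_n. \tag{2.7}
$$

*Proof.* The derivative of $\sum_{j\le k}p_j$ is $-p_k$, so $\int_t^\infty p_k(\lambda_nu)\,du=\lambda_n^{-1}P_*(N\le k)$. Summing over $k<\lambda_nx$ gives

$$
a_{n,t}(x)=\lambda_n^{-1}E_*\big\lceil(\lambda_nx-N)_+\big\rceil .
$$

Rounding up adds at most $I(X<x)$, which proves (2.6). Then (2.7) follows from $E_*|X-t|\le\sqrt{t/\lambda_n}$. $\square$

## 3. Asymptotic properties of $\tilde m_n(\cdot)$

The three theorems of this section are numbered like their counterparts in [3]. We begin with consistency.

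**Theorem 3.1.** *If $\lambda_n\to\infty$, then almost surely $\tilde m_n\to m$ uniformly on every compact interval in $[0,\infty)$.*

*Proof.* Fix $0<s<\tau$. Almost surely, uniformly in $t\le s$,

$$
|\tilde S_n(t)-S(t)|\le\sup_x|S_n(x)-S(x)|+E_*|S(X)-S(t)|\to0, \tag{3.1}
$$

by Proposition 2.1(ii), (2.4) and the uniform continuity of $S$. Likewise, by (2.7) and Proposition 2.1(iii),

$$
\Big|\int a_{n,t}\,dF_n-\int_t^\infty S\Big|\le\sqrt{s/\lambda_n}+1/\lambda_n+\int_0^\infty|S_n-S|\to0 .
$$

Since $S(s)>0$, we obtain uniform convergence on $[0,s]$. This settles the case $\tau=\infty$.

If $\tau<\infty$, integrating (2.6) against $F_n$ gives

$$
0\le\tilde m_n(t)\le\tau-u_n(t)+1/\lambda_n,\qquad u_n(t)=\frac{E_*[XS_n(X)]}{E_*S_n(X)}.
$$

Here $\lambda_nu_n(t)$ is the mean of the law with weights proportional to $S_n(k/\lambda_n)(\lambda_nt)^k/k!$. Its derivative with respect to $\log t$ is the variance of that law, so $u_n$ is nondecreasing. Also $|u_n(s)-s|\le\sqrt{s/\lambda_n}/\tilde S_n(s)\to0$. Since $0\le m(t)\le\tau-s$ for $t\ge s$, it follows that

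$$
\limsup_n\,\sup_{t\ge s}|\tilde m_n(t)-m(t)|\le\tau-s.
$$

Let $s\uparrow\tau$. $\square$

We turn to asymptotic normality. For $x<\tau$ put

$$
C(x)=\int_0^x\frac{dG(y)}{(1-H(y))(1-G(y))}.
$$

Let $\mathcal B$ be the space of Borel functions $\phi$, identified when equal $F$-a.e., for which

$$
\|\phi\|=\Big(\int\frac{\phi^2}{1-G}\,dF\Big)^{1/2}+\int|\phi|\,C^{1/2}\,dF<\infty. \tag{3.2}
$$

This is a Banach space. Indeed, a Cauchy sequence is Cauchy in $L^2(F)$, so a subsequence converges $F$-a.e., and Fatou's lemma gives convergence in norm. For $\phi\in\mathcal B$ write

$$
L_n\phi=\sqrt n\Big(\int\phi\,d\hat F_n-\int\phi\,dF\Big).
$$

**Theorem 3.2** (Stute [12]). *For each fixed $\phi\in\mathcal B$, $L_n\phi$ converges in distribution to a centered normal law with a finite variance $\sigma_\phi^2$.*

The hypotheses of [3] are

$$
\int_0^\tau\frac{x^2}{1-G(x)}\,dF(x)<\infty, \tag{A.1}
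$$

$$
\int_0^\tau x\,C^{1/2}(x)\,dF(x)<\infty. \tag{A.2}
$$

They say that the function $x$ belongs to $\mathcal B$. Then so does $1+x$, because $1/(1-G)$ and $C$ are bounded near $0$.

**Theorem 3.3.** *Assume (A.1) and (A.2), let $\lambda_n\to\infty$, and fix $0\le t<\tau$. Then*

$$
\sqrt n\,\big(\tilde m_n(t)-\mu_n(t)\big)=\sqrt n\,\big(m_n(t)-m(t)\big)+o_P(1)\ \xrightarrow{\ d\ }\ N(0,\sigma^2(t)), \tag{3.3}
$$

*where $\sigma^2(t)=\sigma_\psi^2/S^2(t)$ and $\psi(x)=(x-t-m(t))I(x>t)$. Consequently,*

$$
\sqrt n\,\big(\tilde m_n(t)-m(t)\big)\xrightarrow{\ d\ }N(0,\sigma^2(t)) \tag{3.4}
$$

*holds if and only if $\sqrt n\,(\mu_n(t)-m(t))\to0$.*

*Proof.* By (2.7), $a_{n,t}(x)\to(x-t)_+$ uniformly in $x$. By (2.4), $b_{n,t}(x)\to I(x>t)$ for $x\ne t$, and $0\le b_{n,t}\le1$. Since $F$ has no atom at $t$, (2.5) shows that $\mu_n(t)\to m(t)$. Put

$$
\psi_n=a_{n,t}-\mu_n(t)\,b_{n,t}.
$$

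Then $\psi_n\to\psi$ $F$-a.e., and $|\psi|$ and all the $|\psi_n|$ are bounded by one multiple of $1+x$. Dominated convergence gives $\|\psi_n-\psi\|\to0$.

Both $\psi_n$ and $\psi$ have $F$-integral zero, and $F_n$ is $\hat F_n$ plus the mass $\rho_n$ at $Z_{n:n}$. We therefore have the exact identities

$$
\begin{aligned}
\tilde S_n(t)\,\sqrt n\,\big(\tilde m_n(t)-\mu_n(t)\big)&=\sqrt n\int\psi_n\,dF_n=L_n\psi_n+\sqrt n\,\rho_n\psi_n(Z_{n:n}),\\
S_n(t)\,\sqrt n\,\big(m_n(t)-m(t)\big)&=\sqrt n\int\psi\,dF_n=L_n\psi+\sqrt n\,\rho_n\psi(Z_{n:n}).
\end{aligned} \tag{3.5}
$$

By Lemma 3.1 below, $L_n(\psi_n-\psi)=o_P(1)$. By Lemma 3.2, the terms containing $\rho_n$ are $o_P(1)$. Both lines of (3.5) thus equal $L_n\psi+o_P(1)$. Moreover, $\tilde S_n(t)$ and $S_n(t)$ tend to $S(t)>0$, by (3.1) and Proposition 2.1(ii). Theorem 3.2 and Slutsky's theorem now give (3.3).

The left sides of (3.3) and (3.4) differ by the constant $\sqrt n\,(\mu_n(t)-m(t))$, which gives the last assertion. $\square$

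It remains to prove the two lemmas.

**Lemma 3.1.** *If $\phi_n\in\mathcal B$ are nonrandom and $\|\phi_n\|\to0$, then $L_n\phi_n=o_P(1)$.*

**Lemma 3.2.** *Under (A.1), $\sqrt n\,\rho_n(1+Z_{n:n})=o_P(1)$.*

*Proof of Lemma 3.1.* The measure $\hat F_n$ is carried by $T_1,\dots,T_n$ and has mass at most one. Hence

$$
E|L_n\phi|\le\sqrt n\,(n+1)\int|\phi|\,dF\le\sqrt n\,(n+1)\|\phi\|.
$$

So for each fixed $n$, $L_n$ is a well defined continuous linear map from $\mathcal B$ to $L^1(P)$.

For a random variable $V$ let $q(V)=E\min(|V|,1)$. This functional is subadditive and continuous on $L^1(P)$, and $q(V_n)\to0$ means $V_n=o_P(1)$. Fix $\varepsilon>0$ and consider the closed sets

$$
D_k=\{\phi\in\mathcal B:\ q(L_n\phi/k)\le\varepsilon\ \text{ for all } n\},\qquad k=1,2,\dots
$$

They cover $\mathcal B$, since each sequence $(L_n\phi)_{n\ge1}$ is tight by Theorem 3.2. By Baire's theorem, some $D_k$ contains an open ball, with center $\phi_0$ and radius $r$, say. If $\|\phi\|<r/k$, then for every $n$,

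$$
q(L_n\phi)\le q\big(L_n(\phi_0+k\phi)/k\big)+q\big(L_n\phi_0/k\big)\le2\varepsilon .
$$

Thus $\limsup_nq(L_n\phi_n)\le2\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

*Proof of Lemma 3.2.* Since $Z_{n:n}\ge Z_1>0$ a.s., it suffices to treat $\sqrt n\,\rho_nZ_{n:n}$. Fix $\kappa>0$, and for $n>\kappa$ choose $z_n$ with $1-H(z_n)=\kappa/n$. Then $z_n\to\tau$ and $P(Z_{n:n}\le z_n)\le e^{-\kappa}$. When $Z_{n:n}>z_n$, we have

$$
\rho_nZ_{n:n}\le V_n:=\int_{(z_n,\infty)}x\,dF_n(x)=z_nS_n(z_n)+\int_{z_n}^\infty S_n .
$$

By Proposition 2.1(i), the Cauchy–Schwarz inequality and the monotonicity of $G$,

$$
EV_n\le\int_{z_n}^\tau x\,dF(x)\le\Big(S(z_n)(1-G(z_n))\int_{z_n}^\tau\frac{x^2\,dF(x)}{1-G(x)}\Big)^{1/2}.
$$

Here $S(z_n)(1-G(z_n))=\kappa/n$, and the last integral tends to zero by (A.1). So $\sqrt n\,EV_n\to0$, and Markov's inequality gives $\limsup_nP(\sqrt n\,\rho_nZ_{n:n}>\eta)\le e^{-\kappa}$ for every $\eta>0$. Let $\kappa\to\infty$. $\square$

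This completes the proof of Theorem 3.3. Its bias condition can be checked from the two moments in (2.4).

**Corollary 3.1.** *In the setting of Theorem 3.3, suppose that for some real $c$ and some $0<\alpha\le2$,*

$$
S(x)=S(t)+c(x-t)+O(|x-t|^\alpha)\quad\text{as }x\to t. \tag{3.6}
$$

*Then (3.4) holds whenever $n/\lambda_n^\alpha\to0$. In particular, $\sqrt n/\lambda_n\to0$ suffices if $F$ has a Lipschitz density near $t$, and $n/\lambda_n\to0$ suffices if $F$ has a bounded density near $t$.*

*Proof.* Let $A(x)=\int_x^\infty S$. By (2.5) and (2.6),

$$
\mu_n(t)=\frac{E_*A(X)}{E_*S(X)}+O(1/\lambda_n).
$$

Integrating (3.6) shows that $A$ has an expansion of the same form. Since $A$ and $S$ are bounded, both remainders are at most a constant times $|x-t|^\alpha+(x-t)^2$ on all of $[0,\infty)$. At $x=X$ the linear terms have mean zero, and $E_*|X-t|^\alpha\le(t/\lambda_n)^{\alpha/2}$ by Jensen's inequality. Hence $\mu_n(t)-m(t)=O(\lambda_n^{-\alpha/2})$. $\square$

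**Remark 3.1.** The estimator in [3] is defined with Efron's convention, but the normality proof there uses only the weights of $\hat F_n$. Theorem 3.3 covers that version too. If $\hat F_n$ replaces $F_n$, the terms containing $\rho_n$ disappear from (3.5), and the denominators change by at most $\rho_n=o_P(1)$.

**Remark 3.2.** Theorem 3.3 of [3] asserts (3.4) with no bias condition. For a counterexample, take $S(x)=e^{-x}$ and $1-G(x)=e^{-x/2}$. Then $C(x)\le e^{3x/2}$, so (A.1) and (A.2) hold. The Poisson generating function gives $E_*S(X)=\exp\{-t\lambda_n(1-e^{-1/\lambda_n})\}$. Therefore $m(t)=1$ and

$$
\mu_n(t)=\frac1{\lambda_n(1-e^{-1/\lambda_n})}=1+\frac1{2\lambda_n}+O(\lambda_n^{-2}).
$$

In this model (3.4) holds exactly when $\sqrt n/\lambda_n\to0$, so the rate in Corollary 3.1 for $\alpha=2$ is sharp. For $\lambda_n=\sqrt n$ the limit is $N(\tfrac12,\sigma^2(t))$. For $\lambda_n=n^{1/4}$ the left side of (3.4) tends to $+\infty$ in probability. The step that fails in [3] is the claim that the nonrandom term $A_n(t)$ in its equation (3.14) tends to zero. In this example that term is of exact order $\sqrt n/\lambda_n$.

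## 4. Concluding remarks

The random effect of smoothing is controlled by dominated convergence and Lemma 3.1. Neither needs a rate of convergence, which is why (3.3) holds for every $\lambda_n\to\infty$ and without a density. The growth of $\lambda_n$ and the local smoothness of $F$ matter only for the deterministic difference $\mu_n(t)-m(t)$.

Because only the statement of Theorem 3.2 is used, improvements of it pass directly to the smooth estimator. For instance, Akritas [1] proves the fixed-integrand theorem assuming only that the first integral in (3.2) is finite. Quoting his result and dropping the second term of the norm gives Theorem 3.3 without (A.2).
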